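\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\sD}{\mathsf D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On Learning-Curve Monotonicity in\\ Log-Concave Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sellke and Yin used exact formulas to show that the expected log loss of maximum likelihood decreases with the sample size in Gaussian and Gamma models. We prove monotonicity for every exponential family with a log-concave sufficient statistic, after a burn-in that is only polylogarithmic in the number $d$ of parameters. From then on, the forward KL risk is $(1+o(1))\,d/(2n)$ and each new sample lowers it by at least $(1-o(1))\,d/(2n^2)$, uniformly over the family and the true parameter. A growing burn-in is necessary: we construct log-concave families whose learning curve rises at a sample size of order $\log d$, and in which one extra sample can multiply the risk by an arbitrarily large factor.
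\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A \emph{learning curve} records the average loss of an estimator as a function of the sample size. The papers \cite{VML,LVM} asked when this curve is monotone, and the survey \cite{VL} singled out a basic case: does maximum likelihood always benefit from more data when the model is correct?

Sellke and Yin \cite{SY} gave the first nontrivial positive answers. For the forward Kullback--Leibler (KL) divergence, which is the excess log loss, they treated Gaussian vectors and Gamma variables by expressing the risk through the digamma function. For the reverse KL divergence they treated general exponential families, because that loss is a convex function of a sample mean. Neither argument reaches the log loss in a general exponential family. There the maximum likelihood estimator (MLE) has no closed form and its risk depends on the true parameter. The loss also fails to be convex: for exponential variables with mean $1$ it is $1/x+\log x-1$, where $x$ is the sample mean.

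We study the forward KL risk under the single assumption that the sufficient statistic has a log-concave density on $\RR^d$. Monotonicity can fail in this class, but only at the very beginning of the curve. The last sample size at which it can fail lies between $c\log d$ and $(C\log 2d)^C$. In particular the MLE improves with every observation long before there are as many observations as parameters.

\subsection*{Statement on AI Assistance}

The results and text of this paper were produced by an AI model. They have not been checked by a human referee.

\subsection{Main Results}

Let $f$ be a log-concave probability density on $\RR^d$. The \emph{log-concave exponential family} generated by $f$ consists of the laws $P_\theta$ with densities
\[
p_\theta(x)=e^{\ip\theta x-A(\theta)}f(x),\qquad A(\theta)=\log\int e^{\ip\theta x}f(x)\,dx,
\]
for all $\theta$ with $A(\theta)<\infty$. Examples include Gamma scale families of shape at least $1$, Gaussian location families truncated to a convex set, and maximum-entropy distributions on a convex body. Given IID samples $X_1,\dots,X_n\sim P_{\theta_*}$, the MLE $\widehat\theta_n$ almost surely exists and is unique, for every $n\ge1$. Its learning curve is
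\[
\cE_n=\E\,\KL(P_{\theta_*}\|P_{\widehat\theta_n}).
\]
Throughout, $c,C>0$ denote universal constants that may change from line to line.

\medskip\noindent\textbf{Monotonicity.}
Our main result makes no assumption on smoothness, curvature or the location of $\theta_*$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $L=(C\log(2nd))^C$ and suppose $n\ge4L^2$. Then for every log-concave exponential family on $\RR^d$ and every $\theta_*$,
\begin{equation}\label{eq:main}
\Big|\cE_n-\frac d{2n}\Big|\le\frac{Ld}{n^2},
\qquad
\cE_n-\cE_{n+1}\ge\frac d{2n(n+1)}\Big(1-\frac L{\sqrt n}\Big)>0.
\end{equation}
\end{theorem}

The leading term $d/(2n(n+1))$ is the exact decrement in the Gaussian location model. The second inequality does not follow from the first, whose error term is larger than the decrement.

\medskip\noindent\textbf{Necessity of a burn-in.}
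The threshold cannot be made independent of the dimension.

\begin{theorem}\label{thm:lower}
There is a universal $n_0$ such that for every $K\ge1$ there is a constant $C_K$ with the following property. For all $n\ge n_0$ and $d\ge e^{C_Kn}$, some log-concave exponential family on $\RR^d$ and some $\theta_*$ satisfy
\[
\cE_n\le\frac dn,\qquad \cE_n+\frac{Kd}{n^2}\le\cE_{n+1}<\infty.
\]
\end{theorem}

Taking $K$ much larger than $n$ makes $\cE_{n+1}/\cE_n$ arbitrarily large. Taking $K=1$ and combining the two theorems gives the following.

\begin{corollary}
Let $n_*(d)$ be the least positive integer such that $\cE_{n+1}<\cE_n<\infty$ for all $n\ge n_*(d)$, in all log-concave exponential families on $\RR^d$ and at all $\theta_*$. Then
\[
c\log d\le n_*(d)\le(C\log2d)^C.
\]
\end{corollary}

We do not determine the correct power of the logarithm, nor the value of $n_*(1)$. Without log-concavity no uniform threshold exists, even for $d=1$.

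\begin{proposition}\label{prop:nonlc}
For every $m$ there is a regular one-parameter exponential family whose risks are finite and satisfy $\cE_{n+1}>\cE_n$ for some $n\ge m$.
\end{proposition}

\noindent\textbf{Gaussian graphical models.}
Theorem~\ref{thm:main} also applies when a sum of several sufficient statistics is log-concave. Consider centered Gaussian vectors in $\RR^q$ whose precision matrix vanishes at the non-edges of a given graph. The complete graph is the covariance model of \cite{SY}. For non-decomposable graphs the MLE has no closed form in general, but we still obtain monotonicity in batches.

\begin{corollary}\label{cor:ggm}
In every Gaussian graphical model on $q$ vertices, $\cE_{(k+1)b}<\cE_{kb}<\infty$ for all integers $b\ge q+1$ and $k\ge(C\log2q)^C$.
\end{corollary}

\noindent\textbf{Proof strategy.}
The loss is a function of the sample mean that increases along rays from the true mean. Passing from $n$ to $n+1$ samples shrinks the sample mean toward the true mean, which gains about $d/(2n^2)$. It also changes the shape of its law, and we must show that this costs less. When $n\ll d$, the Hessian of the Cram\'er transform at the sample mean can have very large eigenvalues, so a Taylor expansion is unavailable. We instead bound the total contribution of these eigenvalues to the trace, using an entropy estimate and a two-step bootstrap (Section~\ref{sec:main}). An iterated integration by parts shows that a single observation cannot correlate much with this Hessian (Section~\ref{sec:stein}). Together these bound the cost by $d/n^{5/2}$, up to logarithms.

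\subsection{Other Related Work}

The closest work is \cite{SY}, which proves more (complete monotonicity, from the first finite value on) in its explicit models. If $d=1$ and $P_{\theta_*}$ is symmetric and log-concave, monotonicity follows from Proschan's peakedness theorem \cite{Pro}. Monotone classifiers obtained by modifying the learning rule appear in \cite{Pes,BDK}.

In fixed dimension the approximation $\cE_n\approx d/(2n)$ is classical; see \cite{She} for higher-order expansions. Likelihood theory in growing dimension, such as \cite{Por,OB}, generally requires $n$ to be at least of order $d$. Finite-sample bounds on $\cE_n$ in exponential families were posed as an open problem in \cite{LKSL}. The first inequality in \eqref{eq:main} gives such a bound, with the sharp constant, in the log-concave case.

Our tools come from high-dimensional convexity. Bubeck and Eldan \cite{BE} derived self-concordance of the Cram\'er transform from log-concavity. Laddha, Lee and Vempala \cite{LLV} linked its Frobenius-norm version to the Kannan--Lov\'asz--Simonovits problem; Lemma~\ref{lem:deriv}(a) is their observation combined with an inequality of Letwin \cite{Let}. Constructing Stein kernels from a Gaussian representation is a standard method \cite{Cha,NP}, applied to log-concave laws in \cite{MS}. For kernels of higher order see \cite{Fat}. The entropic central limit estimate in Lemma~\ref{lem:entropy} follows \cite{LNP,CFP}.

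\section{Log-concave laws and their Cram\'er transforms}

Each $P_\theta$ is log-concave and so has exponential tails. Hence $\{A<\infty\}$ is open, and $\nabla A$ is a diffeomorphism from it onto the interior of the support. The risk is invariant under affine changes of coordinates. We therefore assume that $\theta_*=0$ and that $X\sim f$ is \emph{isotropic}, with mean $0$ and covariance $I$. Let
\[
\Psi(x)=\sup_\theta\{\ip\theta x-A(\theta)\}
\]
be the Cram\'er transform. It is the minimum of $\KL(P\|P_0)$ over laws $P$ with mean $x$. Since $\widehat\theta_n=\nabla\Psi(\bar X_n)$,
\begin{equation}\label{eq:phi}
\cE_n=\E\,\phi(\bar X_n),\qquad \phi(x):=A(\nabla\Psi(x))=\ip x{\nabla\Psi(x)}-\Psi(x).
\end{equation}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\mathrm{tr}}$ for the operator, Frobenius and trace norms, and $\ip M{M'}=\tr(M^\top M')$. Define the matrix-valued functions
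\[
H=\nabla^2\Psi,\qquad R=(I+H)^{-1},\qquad Q=(H-I)^2R\succeq0.
\]
Then $H(0)=I$, and
\begin{equation}\label{eq:split}
H-I=Q-4(R-I/2).
\end{equation}
The matrix $R$ is bounded, while $Q$ carries the large eigenvalues of $H$. Let $\Psi_3[M]$ be the vector with entries $\sum_{b,c}\partial_{abc}\Psi\,M_{bc}$, and let $\Psi_4[M,M']=\sum\partial_{abce}\Psi\,M_{ab}M'_{ce}$. For a vector field $v$ we put $(\nabla v)_{ij}=\partial_jv_i$.

\begin{lemma}\label{lem:deriv}
Let $v_k=R\,\Psi_3[R^k]$ for $k=1,2$. For every matrix $M$ and vector $u$:
\begin{itemize}
\item[(a)] $|\ip{\Psi_3[M]}u|\le3\,\|H^{1/2}MH^{1/2}\|_F\,|H^{1/2}u|$;
\item[(b)] $\|R(x')-R(x)\|_F^2\le\ip{x'-x}{\nabla\Psi(x')-\nabla\Psi(x)}$;
\item[(c)] $|\ip M{\nabla v_k}|\le C\|M\|\sqrt{d\tr H}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $x$, let $X'\sim P_{\nabla\Psi(x)}$, and put $Y=H^{1/2}(X'-x)$. This vector is isotropic and log-concave. For every such vector, \cite[Theorem 1.2]{Let} states that
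\[
\operatorname{Var}(Y^\top MY)\le8\|M\|_F^2 .
\]
Put $K_a=\E[Y_aYY^\top]$ and $\kappa[M]=(\ip{K_a}M)_a$. Cauchy--Schwarz, duality and the symmetry of third moments give, in turn,
\begin{equation}\label{eq:third}
|\kappa[M]|\le\sqrt8\|M\|_F,\qquad
\Big\|\sum_au_aK_a\Big\|_F\le\sqrt8|u|,\qquad
\sum_aK_a^2\preceq8I.
\end{equation}
Write $\widehat M=H^{1/2}MH^{1/2}$. The derivatives of $A$ are cumulants. Differentiating the identity $H=(\nabla^2A\circ\nabla\Psi)^{-1}$ therefore gives, for symmetric $M,M'$,
\begin{align*}
\Psi_3[M]&=-H^{1/2}\kappa[\widehat M],\\
\Psi_4[M,M']&=-\operatorname{Cov}(Y^\top\widehat MY,Y^\top\widehat M'Y)+2\ip{\widehat M}{\widehat M'}\\
&\qquad+\ip{\kappa[\widehat M]}{\kappa[\widehat M']}+2\sum_a\tr(\widehat MK_a\widehat M'K_a).
\end{align*}
Both left sides depend only on the symmetric parts of their arguments. With \eqref{eq:third}, this proves (a) and the bound $|\Psi_4[M,M']|\le C\|\widehat M\|_F\|\widehat M'\|_F$ for all $M,M'$.

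Since $\partial_uR=-R(\partial_uH)R$ and $\|RH^{1/2}\|\le1/2$, we get $\|\partial_uR\|_F\le|H^{1/2}u|$. Integrating from $x$ to $x'$ and applying Cauchy--Schwarz proves (b).

For (c), put $W=RM$, so that $\|\widehat W\|_F\le\|M\|\sqrt{\tr H}$. The product rule gives
\[
\ip M{\nabla v_k}=-\ip{\kappa[\widehat W]}{HR\,\kappa[HR^k]}+\Psi_4[W,R^k]
-\sum_{l=1}^k\sum_{a,b}\widehat W_{ab}\tr(K_aHR^lK_bHR^{k+1-l}).
\]
We have $\|HR^l\|\le1$ for $l\ge1$. By \eqref{eq:third}, each matrix of traces in the last term has operator norm at most $8$, and so Frobenius norm at most $8\sqrt d$. Hence all three terms are at most $C\sqrt d\,\|\widehat W\|_F$ in absolute value.
\end{proof}

We use some standard facts about an isotropic log-concave density; see \cite[Section 5]{LV}. With $b=Cd\log(2d)\geq d$, one has $f\le e^b$ everywhere and $f\ge e^{-b}$ on the centered ball of radius $1/9$. For each unit vector $u$, the variable $\ip uX$ has uniformly exponential tails and exceeds $c$ with probability at least $c$. Consequently
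\begin{equation}\label{eq:Abounds}
A(\theta)\ge c|\theta|-C\ \text{ for all }\theta,\qquad
|\theta|^2/4\le A(\theta)\le|\theta|^2\ \text{ for }|\theta|\le c.
\end{equation}

\begin{lemma}\label{lem:moment}
If $n\ge8$, then $\E\,\phi(\bar X_n)^2\le(nd)^C$.
\end{lemma}

\begin{proof}
For $0<s\le1/2$ let $\Omega_s=\{f\ge s^2e^{-3b}\}$. This is a convex set containing the ball of radius $1/9$. From $f(z/2)\ge\sqrt{f(z)f(0)}$ we get $\int\sqrt f\le2^de^{b/2}$, and so $\PP(X\notin\Omega_s)\le s$. Also $f((1-s)z)\ge e^{-2bs}f(z)$, whence
\[
\PP(X\in(1-s)\Omega_s)\ge(1-s)^{d+1}e^{-2bs}\ge1-4bs.
\]
If $z\in(1-s)\Omega_s$, then $\Omega_s$ contains the ball of radius $s/18$ around $z'=z/(1-s/2)$. Using the uniform law on this ball in the variational formula gives $\Psi(z')\le Cb\log(1/s)$.

Let $s_i$ be the largest $s\in\{1/2,1/4,\dots\}$ with $X_i\in(1-s)\Omega_s$. Then $\PP(s_i\le s)\le Cbs$, and for every $\theta$,
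\[
\ip\theta{X_i}\le(1-s_i/2)\big(A(\theta)+Cb\log(1/s_i)\big).
\]
Average over $i$ at $\theta=\widehat\theta_n$, and use $A(\widehat\theta_n)\le\ip{\widehat\theta_n}{\bar X_n}$. This gives
\[
\phi(\bar X_n)\le Cb\,\frac{\sum_i\log(1/s_i)}{\sum_is_i}.
\]
Since $\sum_is_i\ge(s_1\cdots s_8)^{1/8}$, we have $\E(\sum_is_i)^{-4}\le(\E s_1^{-1/2})^8\le(Cb)^8$. Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $n\ge8$, $N=nd$, and $\delta=N^{-C_1}$ for a large universal constant $C_1$. At the cost of changing $\cE_n$ and $\cE_{n+1}$ by at most $N^{-3}$, we may assume that
\[
X=(X^\circ+\delta G)/\sqrt{1+\delta^2}.
\]
Here $G$ is an independent standard Gaussian vector, and $X^\circ$ is isotropic and log-concave with a smooth density on a compact support.
\end{lemma}

\begin{proof}
We first show that replacing any isotropic log-concave $X$ by $X+\delta G$ changes each risk by at most $N^{-4}$. Let $x$ and $\bar G$ be the sample means, and let $\theta=\nabla\Psi(x)$. Take $T=N^{C}$ with $C$ large. By Markov's inequality, Cauchy--Schwarz and Lemma~\ref{lem:moment} for both families, the event $\max(\phi(x),|x|,|\bar G|)>T$ contributes at most $N^{-5}$ to either risk. We work on its complement, where $|\theta|\le CT$ by \eqref{eq:Abounds}.

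Put $|\eta|_\theta^2=\eta^\top\nabla^2A(\theta)\eta$. Applying \eqref{eq:Abounds} to the standardization of $P_\theta$ gives
\[
|\eta|_\theta^2/4\le A(\theta+\eta)-A(\theta)-\ip x\eta\le|\eta|_\theta^2\qquad\text{for }|\eta|_\theta\le c.
\]
If $|\eta|_\theta=c$ and the sign of $\eta$ is chosen so that $\ip x\eta\le0$, then $A(\theta+\eta)\le T+1$ and thus $|\theta+\eta|\le CT$. Hence $|\eta|\le CT|\eta|_\theta$ for all $\eta$. The new MLE is $\theta+\eta$, where $\eta$ minimizes the convex function
\[
F(\eta)=A(\theta+\eta)+\tfrac12\delta^2|\theta+\eta|^2-\ip{\theta+\eta}{x+\delta\bar G}.
\]
For $|\eta|_\theta\le c$ we have $F(\eta)-F(0)\ge|\eta|_\theta^2/4-C\delta T^2|\eta|_\theta$. The minimizer therefore satisfies $|\eta|_\theta\le C\delta T^2$. The new loss $A(\theta+\eta)+\delta^2|\theta+\eta|^2/2$ is then within $C\delta T^4\le N^{-5}$ of $A(\theta)$. This proves the first claim.

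Apply this step once to make the density smooth. Next condition on a ball whose radius tends to infinity. The log-partition functions converge, so the losses converge pointwise, and the samples can be coupled to agree with probability tending to one. The risks then converge, since Lemma~\ref{lem:moment} gives uniform integrability. Choose a large enough radius, standardize to obtain $X^\circ$, and apply the first step again.
\end{proof}

\section{Stein kernels and the influence of one sample}\label{sec:stein}

In this section and the next, $X$ is as in Lemma~\ref{lem:smooth}. Then $\Psi$ is smooth on $\RR^d$ and $H\preceq2\delta^{-2}I$. By the proof of Lemma~\ref{lem:deriv}, all derivatives of $\Psi$ of orders two to four are bounded by $N^C$. This justifies differentiating under the expectations below. We set
\[
\sigma=n^{-1/2},\qquad p=\lceil2\log N\rceil,\qquad \|Y\|_p=(\E\|Y\|^p)^{1/p}.
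\]
We write $a\lesssim a'$ for $a\le(C\log N)^Ca'$, and $a=\tO(a')$ for $|a|\lesssim a'$. We assume $n\ge(C_0\log(2N))^{C_0}$, where the universal constant $C_0$ is chosen last. Thus $n$ is large, and each $\tO(\sigma)$ quantity below is at most $n^{-1/4}$.

Two elementary estimates will be used repeatedly. If $Y,U\ge0$ and $\|U\|_2\le N^C$, then H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E[YU]\le\|Y\|_p(\E U)^{1-2/p}\|U\|_2^{2/p}\le C'\|Y\|_p(\E U+N^{-10}).
\end{equation}
If $Y\geq 0$ and $\|Y\|_p\lesssim\sigma$, then for any prescribed constant $C$,
\begin{equation}\label{eq:rare}
\E[(1+Y)\mathbf 1\{Y>1/3\}]\le4(3\|Y\|_p)^p\le N^{-C}.
\end{equation}
For a tuple $h=(h_1,\dots,h_d)$ of symmetric matrices, let
\[
|h|_*=\Big\|\sum_jh_j^2\Big\|^{1/2}=\sup_{|v|=1}\Big(\sum_j|h_jv|^2\Big)^{1/2}.
\]
If $h'_j=\sum_iM_{ij}h_i$, then $|h'|_*\le\|M\|\,|h|_*$.

\begin{lemma}\label{lem:kernel}
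One can construct, jointly with $X$, a random matrix $\tau$ with $\E\tau=I$ and a random tuple $h$ with $\||h|_*\|_p\lesssim1$ such that
\begin{equation}\label{eq:kernels}
\E[Xg(X)]=\E[\tau\nabla g(X)],\qquad
\E\Big[\Big(\frac{\tau+\tau^\top}2-I\Big)g(X)\Big]=\sum_j\E[h_j\,\partial_jg(X)]
\end{equation}
for all smooth $g:\RR^d\to\RR$ with polynomially bounded gradient.

Moreover, let $(X_i,\tau_i)$ be independent copies and let $\sum u_i^2=1$. Put $Z=\sum u_iX_i$ and $\tau_Z=\sum u_i^2\tau_i$. Then $\E[Zg(Z)]=\E[\tau_Z\nabla g(Z)]$, and for every deterministic tuple $M$ of symmetric matrices,
\begin{equation}\label{eq:conc}
\|\tau_Z-I\|_p\lesssim\max_i|u_i|,\qquad \Big\|\sum_j Z_jM_j\Big\|_p\lesssim|M|_* .
\end{equation}
\end{lemma}

\begin{proof}
By \cite[Theorem 1.4]{MS}, a compactly supported isotropic log-concave vector $X^\circ$ can be realized on Wiener space so that its Malliavin derivative satisfies
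\[
\E\|\sD X^\circ\|^{2m}\le C^m(2m+1)!\,(\log2d)^{12m}\qquad(m=1,2,\dots).
\]
Here the norm is the operator norm. Adjoining $G$, we obtain $\|\sD X\|_{4p}\lesssim1$.

Let $T_r$ be the Ornstein--Uhlenbeck semigroup, and put $\mathcal DF=\int_0^\infty\sD T_rF\,dr$. We use the standard formulas (see \cite{NP})
\[
\operatorname{Cov}(F,F')=\E\ip{\mathcal DF}{\sD F'},\qquad
\sD T_rF=e^{-r}T_r\sD F,\qquad
|\sD T_rF|^2\le\frac{T_r(F^2)}{e^{2r}-1}.
\]
The first and third require no differentiability of $F\in L^2$. Writing $X^{(j)}$ for the coordinates of $X$, define
\[
\tau_{ij}=\ip{\mathcal DX^{(i)}}{\sD X^{(j)}},\qquad
F=\tfrac12(\tau+\tau^\top)-I,\qquad
(h_j)_{ab}=\ip{\mathcal DF_{ab}}{\sD X^{(j)}}.
\]
The covariance formula and the chain rule give $\E\tau=I$ and \eqref{eq:kernels}. The other two formulas give
\[
\|\tau\|\le\|\sD X\|\int_0^\infty e^{-r}T_r\|\sD X\|\,dr,\qquad
|h|_*\le\|\sD X\|\int_0^\infty\Big(\frac{T_r\|F\|^2}{e^{2r}-1}\Big)^{1/2}dr.
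\]
For the second bound, apply the gradient estimate to the coordinates of $Fv$ for a fixed unit vector $v$, and sum. Since $T_r$ contracts every $L^s$ norm, $\|\tau\|_{2p}\lesssim1$ and $\||h|_*\|_p\lesssim1$.

The identity for $Z$ follows by conditioning on all summands but one. The matrix Khintchine inequality \cite{LPP} states that $\|\sum_j\xi_jM_j\|_p\le C\sqrt p\,\|\sum_jM_j^2\|^{1/2}$ for symmetric $M_j$, independent signs or standard Gaussians $\xi_j$, and $p\ge\log(2d)$. After symmetrization and Hermitian dilation it gives
\[
\|\tau_Z-I\|_p\le C\sqrt p\,\Big(\sum u_i^4\Big)^{1/2}\|\tau\|_p\lesssim\max_i|u_i|.
\]
Finally, the Maurey--Pisier inequality \cite[Theorem 2.2]{Pis} gives $\E\Phi(Z)\le\E\Phi(\frac\pi2\xi)$ for convex $\Phi$, where $\xi$ is conditionally a centered Gaussian with covariance $\sD Z(\sD Z)^*$. This covariance has norm at most $\sum u_i^2\|\sD X_i\|^2$. Take $\Phi(z)=\|\sum z_jM_j\|^p$ and apply the Khintchine inequality conditionally to obtain the last claim.
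\end{proof}

To pass from $n$ to $n+1$ samples we use the interpolation
\begin{equation}\label{eq:Yt}
Y_t=\frac{X_1+\dots+X_n+tX_0}{\sqrt{n+t^2}},\qquad0\le t\le1.
\end{equation}
The kernel $\tau_0$ of the new sample need not be close to $I$. The next lemma shows that it acts as if it were, when tested against the Hessian at $sY_t$.

\begin{lemma}\label{lem:decouple}
For each $t\in[0,1]$ there is a random matrix $B_t$ with $\|B_t\|_p\lesssim\sigma$ such that, for all $s\in[0,1]$,
\[
\E\ip{\tau_0-\tau_{Y_t}}{H(sY_t)}=\E\ip{B_t}{H(sY_t)}+O(N^{-10}).
\]
\end{lemma}

\begin{proof}
Let $M(y)=H(sy)$ and $u_0=t/\sqrt{n+t^2}\le\sigma$. For a random tuple $h$ write $S(h)=\sum_j\E\ip{h_j}{\partial_jM(Y_t)}$. If $h^{(0)}$ is the tuple attached to $X_0$, then \eqref{eq:kernels} gives
\[
\E\ip{\tau_0-I}{M(Y_t)}=u_0S(h^{(0)}).
\]
Choose $J=\lceil C\log N\rceil$ disjoint groups of $r=\lfloor n/J\rfloor$ indices from $\{1,\dots,n\}$. Let $U_k$ be the sum of the $k$-th group divided by $\sqrt r$. It enters $Y_t$ with coefficient $\omega=\sqrt{r/(n+t^2)}\ge1/(2\sqrt J)$. Define recursively
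\[
h_j^{(k)}=\sum_i(I-\tau_{U_k})_{ij}\,h_i^{(k-1)}.
\]
The tuple $h^{(k-1)}$ is independent of the $k$-th group. Integrating by parts in that group gives
\[
S(h^{(k-1)})=\omega^{-1}\,\E\Big\langle\sum_i(U_k)_i\,h_i^{(k-1)},\,M(Y_t)\Big\rangle+S(h^{(k)}).
\]
By \eqref{eq:conc}, $\|I-\tau_{U_k}\|_p\le1/2$. Independence then yields $\||h^{(k)}|_*\|_p\le2^{-k}\||h^{(0)}|_*\|_p$. The derivatives of $M$ are bounded by $N^C$, so $|S(h^{(J)})|\le N^{-10}$ once the constant in $J$ is large. The desired identity thus holds with
\[
B_t=\frac{u_0}\omega\sum_{k=1}^J\sum_i(U_k)_i\,h_i^{(k-1)}-(\tau_{Y_t}-I).
\]
Applying \eqref{eq:conc}, conditionally on $h^{(k-1)}$ in the $k$-th term, gives $\|B_t\|_p\lesssim\sigma$.
\end{proof}

\section{Monotonicity under forward KL}\label{sec:main}

Call a finite sum $Z=\sum u_iX_i$ \emph{flat} if $\sum u_i^2=1$ and $\max|u_i|\le50\sigma$. Then $\|\tau_Z-I\|_p\lesssim\sigma$. If $Z,Z'$ are independent and flat, so is $\sqrt{1-t}\,Z+\sqrt t\,Z'$. We study the convex function
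\[
\rho(s)=\rho_Z(s)=\E\Psi(sZ),
\]
which satisfies $\rho(0)=\rho'(0)=0$ and
\begin{equation}\label{eq:rhoprime}
\rho'(s)=s\,\E\ip{\tau_Z}{H(sZ)},\qquad \rho''(s)=\E[Z^\top H(sZ)Z].
\end{equation}
All estimates below are uniform over flat sums.

\subsection{An entropy bound}

\begin{lemma}\label{lem:entropy}
For every integer $m_0\in[n/2000,n]$ there is an integer $m\in(m_0,2m_0]$ with
\[
\E\Psi(\bar X_m)\le\frac d{2m}+\tO(d\sigma^4).
\]
\end{lemma}

\begin{proof}
Let $S_m=X_1+\dots+X_m$, and let $\varepsilon_m\ge0$ be the KL divergence of $S_m/\sqrt m$ from $\mathcal N(0,I)$. The conditional law of $X_1$ given $S_m$ has mean $\bar X_m$. By the variational formula, $\E\Psi(\bar X_m)$ is at most the mutual information of $X_1$ and $S_m$. This equals the differential entropy of $S_m$ minus that of $S_{m-1}$, so
\[
\E\Psi(\bar X_m)\le\frac d2\log\frac m{m-1}+\varepsilon_{m-1}-\varepsilon_m.
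\]
The HSI inequality \cite[Theorem 2.2]{LNP}, applied to $Z=S_{m_0}/\sqrt{m_0}$, gives
\[
\varepsilon_{m_0}\le\tfrac12\mathcal S\log(1+\mathcal I/\mathcal S)\qquad\text{for any }\mathcal S\ge\E\|\tau_Z-I\|_F^2.
\]
Here $\mathcal I$ is the Fisher information of $Z$ relative to the Gaussian. The Gaussian component of $X$ gives $\mathcal I\le2d/\delta^2$, so \eqref{eq:conc} implies $\varepsilon_{m_0}\lesssim d/m_0$. The differences $\varepsilon_{m-1}-\varepsilon_m$ for $m_0<m\le2m_0$ sum to at most $\varepsilon_{m_0}$. Hence one of them is at most $\varepsilon_{m_0}/m_0\lesssim d\sigma^4$.
\end{proof}

\begin{lemma}\label{lem:crude}
For flat $Z$ and $0\le s\le16\sigma$,
\[
\rho'(s)\lesssim d\sigma,\qquad s\,\E\tr H(sZ)\lesssim d\sigma,\qquad \E\|R(sZ)-I/2\|_{\mathrm{tr}}\lesssim d\sigma.
\]
\end{lemma}

\begin{proof}
Take $m$ from Lemma~\ref{lem:entropy} with $m_0=\lceil n/2000\rceil$, and put $s_*=17\sigma$, so that $1/m\ge2s_*^2$. Let $Z'$ be an independent copy of $S_m/\sqrt m$, which is flat. For $x_t=\sqrt{1-t}\,s_*Z+\sqrt{t/m}\,Z'$, integration by parts gives
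\begin{equation}\label{eq:interp}
\frac d{dt}\E\Psi(x_t)=\frac12\,\E\ip{m^{-1}\tau_{Z'}-s_*^2\tau_Z}{H(x_t)}.
\end{equation}
The inner product is nonnegative when both kernels are within $1/3$ of $I$. By \eqref{eq:rare}, the derivative is at least $-N^{-10}$. Hence $\rho(s_*)\le\E\Psi(\bar X_m)+N^{-10}\lesssim d\sigma^2$, and convexity gives $\rho'(s)\le\rho(s_*)/\sigma\lesssim d\sigma$.

Similarly \eqref{eq:rhoprime} gives $\rho'(s)\ge s(\frac23\E\tr H(sZ)-N^{-10})$, proving the second bound. By Lemma~\ref{lem:deriv}(b), the third quantity is at most $\sqrt{ds\rho'(s)}$.
\end{proof}

\subsection{Controlling the large eigenvalues}

The next lemma turns an upper bound on one value of $\rho$ into control of the Hessian at smaller scales. Its point is that the bounded part of \eqref{eq:split} can be computed, while the unbounded part has a sign.

\begin{lemma}\label{lem:radial}
Let $Z$ be flat, $\eta\ge\sigma^2$ and $2\sigma\le s_*\le16\sigma$. Suppose $\rho(s_*)\le ds_*^2/2+\tO(d\sigma^2\eta)$. Then for $0\le s\le s_*-\sigma$,
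\[
|\rho'(s)-ds|\lesssim d\sigma\eta,\qquad \rho''(s)\ge d-\tO(d\eta).
\]
If also $s\ge\sigma/2$, then $\E\tr Q(sZ)\lesssim d\eta$.
\end{lemma}

\begin{proof}
All functions are evaluated at $sZ$, where $0\le s\le s_*$. Put
\[
B=\tau_Z-I,\qquad \psi(s)=\E\tr R,\qquad \alpha(s)=\int_0^s\E[Z^\top Q(rZ)Z]\,dr.
\]
The function $\alpha$ is nonnegative and nondecreasing. By Lemma~\ref{lem:deriv}(c), Lemma~\ref{lem:crude} and \eqref{eq:holder},
\begin{equation}\label{eq:vk}
|\E\ip Z{v_k}|=s\,|\E\ip{\tau_Z}{\nabla v_k}|\lesssim d\sigma,\qquad
\E|\ip B{R-I/2}|\lesssim d\sigma^2.
\end{equation}

We first compute $\E[Z^\top RZ]$. Integrating by parts and using $\E B=0$,
\[
\E[Z^\top RZ]=\psi(s)+\E\ip B{R-I/2}-s\,\E\ip Z{v_1}-s\,\E\ip{\Psi_3[RB]}{RZ}.
\]
By Lemma~\ref{lem:deriv}(a), $|\ip{\Psi_3[RB]}{RZ}|\le\|B\|\sqrt{\tr H}\,|Z|$. The last term is therefore $\tO(d\sigma^2)$, by \eqref{eq:holder}, Cauchy--Schwarz and Lemma~\ref{lem:crude}. With \eqref{eq:vk} we get
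\begin{equation}\label{eq:ZRZ}
\E[Z^\top RZ]=\psi(s)+\tO(d\sigma^2).
\end{equation}

Next, $\psi'(s)=-\E\ip{\Psi_3[R^2]}Z$. Split $Z=2RZ+(H-I)RZ$. The first part contributes $-2\E\ip Z{v_2}$. For the second, Lemma~\ref{lem:deriv}(a), $HR^2\preceq I/4$ and $H(H-I)^2R^2\preceq Q$ give
\[
|\ip{\Psi_3[R^2]}{(H-I)RZ}|\le\sqrt{d\,Z^\top QZ}.
\]
Thus $|\psi'|\lesssim d\sigma+\sqrt{d\alpha'}$. Integrating from $\psi(0)=d/2$,
\begin{equation}\label{eq:psi}
|\psi(s)-d/2|\lesssim d\sigma^2+\sqrt{d\sigma\alpha(s)}.
\end{equation}
Combining \eqref{eq:split}, \eqref{eq:ZRZ} and \eqref{eq:psi} yields
\begin{equation}\label{eq:second}
\rho''(s)=d+\alpha'(s)+\tO\big(d\sigma^2+\sqrt{d\sigma\alpha(s)}\big).
\end{equation}
Integrate, using that $\alpha$ is nondecreasing, and apply the AM--GM inequality to the resulting term $\tO(\sqrt{d\sigma^3\alpha(s)})$. This gives
\begin{equation}\label{eq:first}
\tfrac12\alpha(s)-\tO(d\sigma^3)\le\rho'(s)-ds\le2\alpha(s)+\tO(d\sigma^3).
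\end{equation}
Integrating the lower bound once more,
\[
\rho(s_*)-ds_*^2/2\ge\tfrac12\sigma\,\alpha(s_*-\sigma)-\tO(d\sigma^4).
\]
The hypothesis now forces $\alpha(s)\lesssim d\sigma\eta$ for $s\le s_*-\sigma$. The first two claims follow from \eqref{eq:first} and \eqref{eq:second}, and \eqref{eq:psi} gives $|\psi(s)-d/2|\lesssim d\eta$.

Finally, \eqref{eq:rhoprime} and \eqref{eq:split} give
\[
\frac{\rho'(s)}s-d=\E\tr Q+\E\ip BQ-4\big(\psi(s)-d/2\big)-4\,\E\ip B{R-I/2}.
\]
For $s\ge\sigma/2$, the left side and the last two terms are $\tO(d\eta)$. By \eqref{eq:holder}, $|\E\ip BQ|\le\frac12\E\tr Q+N^{-10}$. Hence $\E\tr Q\lesssim d\eta$.
\end{proof}

\begin{proposition}\label{prop:sharp}
For flat $Z$ and $0\le s\le2\sigma$,
\[
\rho'(s)=ds+\tO(d\sigma^3),\qquad \rho''(s)\ge d-\tO(d\sigma^2).
\]
If also $s\ge\sigma/2$, then $\E\tr Q(sZ)\lesssim d\sigma^2$.
\end{proposition}

\begin{proof}
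Let $\mathsf P(\lambda,\eta)$ be the statement that $\E\tr Q(sZ)\lesssim d\eta$ for all flat $Z$ and all $s\in[\sigma/2,\lambda\sigma]$. Since $Q\preceq H+I$, Lemma~\ref{lem:crude} gives $\mathsf P(16,1)$.

Suppose $\mathsf P(\lambda,\eta)$ holds with $\lambda\in\{16,7\}$ and $\eta\ge\sigma$. Take $m$ from Lemma~\ref{lem:entropy} with $m_0=\lceil n/\lambda^2\rceil$, and put $s_*=m^{-1/2}\in[\lambda\sigma/2,\lambda\sigma]$. Use \eqref{eq:interp} with these values. Now $x_t$ is $s_*$ times a flat sum, and $\E\tau_Z=\E\tau_{Z'}$. By \eqref{eq:holder}, \eqref{eq:split} and Lemma~\ref{lem:crude},
\[
\Big|\frac d{dt}\E\Psi(x_t)\Big|=\frac{s_*^2}2\big|\E\ip{\tau_{Z'}-\tau_Z}{H(x_t)-I}\big|\lesssim\sigma^3(d\eta+d\sigma).
\]
Hence $\rho_Z(s_*)\le ds_*^2/2+\tO(d\sigma^3\eta)$ for every flat $Z$. Lemma~\ref{lem:radial} applies with $\sigma\eta$ in place of $\eta$, and gives $\mathsf P(\lambda/2-1,\sigma\eta)$. One round yields $\mathsf P(7,\sigma)$. In the second round Lemma~\ref{lem:radial} is applied with parameter $\sigma^2$, which gives all three claims.
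\end{proof}

\subsection{Adding one sample}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The error $N^{-3}$ in Lemma~\ref{lem:smooth} is smaller than both error terms in \eqref{eq:main}, so we may work under the assumptions of Section~\ref{sec:stein}. For $m\in\{n,n+1\}$ let $\rho_m$ be the function $\rho$ for $Z=S_m/\sqrt m$, and put $e_m(s)=s\rho_m'(s)-\rho_m(s)$. With $s_0=(n+1)^{-1/2}$ and $s_1=n^{-1/2}$, formula \eqref{eq:phi} reads
\[
\cE_n=e_n(s_1),\qquad \cE_{n+1}=e_{n+1}(s_0).
\]
Proposition~\ref{prop:sharp} gives $\cE_n=d\sigma^2/2+\tO(d\sigma^4)$, which is the first claim. It also gives $e_m'(s)=s\rho_m''(s)\ge ds(1-\tO(\sigma^2))$. Integrating $e_{n+1}'$ over $[s_0,s]$ and $e_n'$ over $[s,s_1]$, we find for every $s\in[s_0,s_1]$ that
\begin{equation}\label{eq:gain}
\cE_n-\cE_{n+1}\ge\frac{d\,(1-\tO(\sigma^2))}{2n(n+1)}-\big(e_{n+1}(s)-e_n(s)\big).
\end{equation}

Let $\Delta(s)=(\rho_{n+1}(s)-\rho_n(s))/s$, so that $e_{n+1}(s)-e_n(s)=s^2\Delta'(s)$. The sums $Y_t$ in \eqref{eq:Yt} are flat, and integration by parts gives
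\[
\frac d{dt}\E\Psi(sY_t)=\frac{s^2t}{n+t^2}\,\E\ip{\tau_0-\tau_{Y_t}}{H(sY_t)}.
\]
By Lemma~\ref{lem:decouple} and \eqref{eq:holder},
\begin{equation}\label{eq:Delta}
|\Delta(s_1)-\Delta(s_0)|\lesssim\sigma^3\sup_t\E\big\|s_1H(s_1Y_t)-s_0H(s_0Y_t)\big\|_{\mathrm{tr}}+N^{-10}.
\end{equation}
The difference $s_1-s_0$ is of order $\sigma^3$. By \eqref{eq:split}, Lemma~\ref{lem:deriv}(b) and Proposition~\ref{prop:sharp},
\begin{align*}
\E\|H(s_1Y_t)-H(s_0Y_t)\|_{\mathrm{tr}}
&\le\E\tr Q(s_1Y_t)+\E\tr Q(s_0Y_t)+4\sqrt{d\,(s_1-s_0)\,\rho_{Y_t}'(s_1)}\\
&\lesssim d\sigma^2.
\end{align*}
Also $\E\tr H(s_0Y_t)\lesssim d$. The supremum in \eqref{eq:Delta} is therefore $\tO(d\sigma^3)$, and so $|\Delta(s_1)-\Delta(s_0)|\lesssim d\sigma^6$. By the mean value theorem, some $s\in[s_0,s_1]$ has $|s^2\Delta'(s)|\lesssim d\sigma^5$. Using this $s$ in \eqref{eq:gain} proves the second claim.
\end{proof}

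\begin{proof}[Proof of Corollary~\ref{cor:ggm}]
Let $\Sigma_*$ be the true covariance. The scatter matrix $W$ of a batch of $b$ observations has density proportional to $(\det W)^{(b-q-1)/2}e^{-\tr(\Sigma_*^{-1}W)/2}$ on the positive definite cone. This is log-concave for $b\ge q+1$. The diagonal and edge entries of $W$ form a linear image of $W$ of dimension at most $q^2$, so they also have a log-concave density. They are sufficient, and their exponential tilts are exactly the laws induced by the graphical model. The KL divergence between two laws of a batch is $b$ times that for one observation. Now apply Theorem~\ref{thm:main} to $k$ batches.
\end{proof}

\section{Non-monotone learning curves}

For Theorem~\ref{thm:lower} we start from a uniform vector $t$ on a cube and an independent Gaussian vector $y$ of much higher dimension. We add a convex penalty that vanishes on typical samples. The fitted model slightly inflates $|y|$, which switches the penalty on. This inserts a convex function $\gamma(t)$ of our choice into the Cram\'er transform while barely changing the law of the data. We take $\gamma$ to be the maximum of a mild function, active at $n$ samples, and a steep one, active at $n+1$.

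\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\beta\ge20$ be a constant depending only on $K$, to be chosen at the end. Every $d\ge e^{C\beta n}$ can be written as $d=k+q$ with $k\ge e^{4\beta n}$ and $k^4\le q\le3k^4$. Put $a=1/(10n)$. The implied constants in this proof do not depend on $\beta$.

\medskip\noindent\textbf{The density.}
Let $\Lambda(u)=\log(\sinh u/u)$ be the cumulant generating function of the uniform law on $[-1,1]$. The function $\chi(u)=u\Lambda'(u)-\Lambda(u)$ is increasing for $u>0$, and
\[
\chi(\beta)\le\beta-\Lambda(\beta)\le\log(3\beta).
\]
Put $\chi_0=\chi(1/2)\in(0,1)$ and $w=\chi_0/(4\log(3\beta))$. For $b\in\{1,\beta\}$ and $t\in\RR^k$, define
\[
\ell_b(t)=\frac1n\log\Big(\frac1k\sum_{j=1}^k\cosh(bnt_j)\Big).
\]
This function is convex, vanishes at $0$, and is $b$-Lipschitz in the supremum norm. Set
\[
\gamma_1=\ell_1-\Lambda(1),\qquad
\gamma_2=w(\ell_\beta-\Lambda(\beta))-\frac{\chi_0}{2n},\qquad
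\gamma=\max(\gamma_1,\gamma_2).
\]
On $[-1,1]^k$ we have $\gamma\le1$. Let $\pi$ be the product of the uniform law on this cube and $\mathcal N(0,I_q)$. Define the true law $P_0$ by
\[
\frac{dP_0}{d\pi}(t,y)\propto\exp\Big(-aq\Big[\frac{|y|^2}q-1+a(\gamma(t)-2)\Big]_+\Big).
\]
It is log-concave and even, so it has mean zero and \eqref{eq:phi} applies. The penalty vanishes when $|y|^2\le(1+a)q$, an event of $\pi$-probability at least $1-e^{-k}$. So the normalizing constant lies in $[1/2,1]$, and $P_0$ is within $2e^{-k}$ of $\pi$ in total variation.

\medskip\noindent\textbf{Its Cram\'er transform.}
Suppose that
\begin{equation}\label{eq:region}
\|t\|_\infty\le1-1/k,\qquad|\gamma(t)|\le1,\qquad9a\le|y|^2/q\le1.
\end{equation}
We claim that
\begin{equation}\label{eq:cramer}
\Psi(t,y)=(\tfrac12+a)|y|^2+a^2q\,\gamma(t)+c_0+O(k^2),
\end{equation}
where $c_0=\frac q2\log(1+2a)-aq-2a^2q=O(a^2q)$.

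Among laws $\nu$ on $\RR^q$ with mean $y$, the quantity $\KL(\nu\|\mathcal N(0,I_q))+a\int|z|^2d\nu(z)$ is minimized by $\nu_*=\mathcal N(y,(1+2a)^{-1}I_q)$. The minimum is $(\frac12+a)|y|^2+\frac q2\log(1+2a)$. For the lower bound in \eqref{eq:cramer}, take any law with mean $(t,y)$ in the variational formula. Drop the positive part, bound the divergence from $\pi$ below by that of the $y$-marginal, and apply Jensen's inequality to $\gamma$.

For the upper bound, take the product of $\nu_*$ with the uniform law on $t+[-1/q,1/q]^k$. The uniform factor costs $k\log q$ and changes $\gamma$ by at most $\beta/q$. Under $\nu_*$, the variable $|z|^2/q$ has mean at least $1+7a$ and variance at most $6/q$. So the bracket in the penalty has positive mean, and dropping the positive part changes the expected penalty by $O(\sqrt q)=O(k^2)$. This proves \eqref{eq:cramer}.

\medskip\noindent\textbf{The sample means.}
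For $m\in\{n,n+1\}$, let $x=(t,y)$ be the mean of $m$ samples, and put $\lambda_b(m)=\frac mn\Lambda(bn/m)$. With probability at least $1-Ck^{-n/2}$,
\begin{equation}\label{eq:good}
\|t\|_\infty\le1-\frac2k,\qquad
\Big|\frac{|y|^2}q-\frac1m\Big|\le\frac1k,\qquad
|\ell_b(t)-\lambda_b(m)|\le\frac{\chi_0}{20n}\quad(b=1,\beta).
\end{equation}
It suffices to check this under $\pi$, and we note that $m\le\log k$. The first condition fails with probability at most $2k(m/k)^m$. The second fails with probability at most $2e^{-ck^2}$, by chi-squared concentration. For the third, the variables $\cosh(bnt_j)$ are IID, lie in $[1,k^{1/4}]$ and have mean $e^{n\lambda_b(m)}$. Hoeffding's inequality bounds the failure probability by $4e^{-c\sqrt k}$.

We have $\lambda_b(n)=\Lambda(b)$ and $\partial_m\lambda_b(m)=-\chi(bn/m)/n$. Hence
\[
\lambda_1(n+1)\le\Lambda(1)-\chi_0/n,\qquad
\lambda_\beta(n+1)\ge\Lambda(\beta)-\log(3\beta)/n.
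\]
Assume \eqref{eq:good} and let $|r-1|\le1/k$. Replacing $t$ by $rt$ changes $\ell_b$ by at most $\beta/k\le\chi_0/(20n)$. Therefore
\begin{align*}
m=n:&\qquad\gamma_1(rt)\ge-0.1\,\chi_0/n>-0.4\,\chi_0/n\ge\gamma_2(rt),\\
m=n+1:&\qquad\gamma_2(rt)\ge-0.85\,\chi_0/n>-0.9\,\chi_0/n\ge\gamma_1(rt).
\end{align*}
In both cases $rx$ satisfies \eqref{eq:region}.

\medskip\noindent\textbf{The two risks.}
By convexity,
\[
k\big[\Psi(x)-\Psi((1-\tfrac1k)x)\big]\le\ip x{\nabla\Psi(x)}\le k\big[\Psi((1+\tfrac1k)x)-\Psi(x)\big].
\]
We substitute \eqref{eq:cramer}. The resulting errors are $O(k^3)=O(q/n^2)$. Also $(\frac12+a)|y|^2$ and $\Psi(x)$ both equal $q/(2n)+O(q/n^2)$. For $m=n$ the active function $\gamma_1$ is $1$-Lipschitz in the supremum norm, so
\[
\phi(x)\le\frac q{2n}+\frac{Cq}{n^2}.
\]
For $m=n+1$ the active function is $\gamma_2$. Convexity and $\ell_\beta(0)=0$ give
\[
k\big[\ell_\beta(t)-\ell_\beta((1-\tfrac1k)t)\big]\ge\ell_\beta(t)\ge\beta-2\log(3\beta)-1\ge\beta/2,
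\]
and so
\[
\phi(x)\ge\frac q{2n}+\Big(\frac{w\beta}{200}-C\Big)\frac q{n^2}.
\]
By Lemma~\ref{lem:moment}, both risks are finite. By the same lemma and Cauchy--Schwarz, the failure of \eqref{eq:good} contributes at most $(nd)^Ck^{-n/4}\le1$ to $\cE_n$, provided $n_0$ is large. Since $\phi\ge0$, we conclude that
\[
\cE_n\le\frac q{2n}+\frac{Cq}{n^2}\le\frac dn,\qquad
\cE_{n+1}-\cE_n\ge\Big(\frac{c\beta}{\log\beta}-C\Big)\frac q{n^2}.
\]
As $q\ge d/2$, choosing $\beta$ large in terms of $K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonlc}]
Let $V_t$ be the difference of two independent $\mathrm{Gamma}(t,1)$ variables, and take the family generated by $V_\alpha$, with $\theta_*=0$. Then $A(\theta)=-\alpha\log(1-\theta^2)$ on $(-1,1)$. Solving $A'(\theta)=x$ gives
\[
\cE_n=\alpha\,g(n\alpha),\qquad g(t)=\E\log\frac{1+\sqrt{1+V_t^2/t^2}}2 .
\]
We have $0<g(t)\le\E\sqrt{|V_t|/t}\le2\Gamma(t+\frac12)/(\Gamma(t)\sqrt t)$, which tends to $0$ as $t\downarrow0$. Choose an integer $j$ with $g(1/j)<g(1)$, and set $\alpha=1/(jm)$. Then $\cE_m<\cE_{jm}$, so the curve rises at some $n\ge m$.
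\end{proof}

\end{document}
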